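# A short proof of EM convergence for a network observed with noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a network with communities is measured several times, its edge probabilities and error rates can be estimated by clustering the nodes and running the EM algorithm in each block. Le, Levin and Levina gave a finite-sample convergence theorem for this procedure. We give a short proof in which one deterministic induction covers the initialization and all later iterations. The randomness of the sample enters once, through the Dvoretzky–Kiefer–Wolfowitz inequality. The published statement needs two corrections: the squared node error must be replaced by the fraction of misplaced node pairs, and the confidence parameter cannot be arbitrarily small. We show by counterexample that both are necessary, and prove the corrected theorem with every other assumption, rate and constant unchanged.

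## 1. Introduction

The edges of a network are often inferred from measurements, and repeated measurements rarely agree. In brain imaging, for instance, each subject supplies a different version of the network of interest. Le, Levin and Levina [6] proposed to recover the common network by pooling information among pairs of nodes that belong to the same communities.

Their model is as follows. Each of $n$ nodes has a fixed unknown label $c_i\in\{1,\dots,K\}$. The entries $A_{ij}$, $i<j$, of the unobserved adjacency matrix are independent Bernoulli$(W_{ij})$ variables. We observe networks $A^{(1)},\dots,A^{(N)}$ whose entries above the diagonal are independent given $A$. The entry $A^{(m)}_{ij}$ equals one with probability $P_{ij}$ if $A_{ij}=0$, and with probability $1-Q_{ij}$ if $A_{ij}=1$. The numbers $W_{ij},P_{ij},Q_{ij}$ depend only on the labels of $i$ and $j$.

The main result of [6], Theorem 3.3, says that EM started from the majority vote converges geometrically to a small neighborhood of these parameters. Its proof, the only one we know of, takes about fourteen pages. It consists of a contraction lemma for the population update, two uniform concentration lemmas for different ranges of $N$, and a separate analysis of the initial estimate. One of the concentration lemmas uses symmetrization and Talagrand's comparison theorem.

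Our proof rests on two observations. First, every set of weights used by the algorithm, including the majority vote, is a monotone function of the number of times an edge was seen. One Kolmogorov distance therefore controls the sampling error of every M-step. Second, the error of an E-step is bounded by the error in its log-odds times its misclassification probability, which is exponentially small. The only results we quote in the proof are the inequalities of Hoeffding and of Dvoretzky–Kiefer–Wolfowitz.

**The theorem is false exactly as printed, so we prove a corrected statement.** Section B.2.1 of [6] asserts that mislabeling a fraction $\gamma$ of the nodes misplaces at most a fraction $\gamma^2$ of the pairs in a block. That fraction is in general of order $\gamma$. We use the fraction of misplaced pairs itself, which is the quantity that $\gamma^2$ stands for throughout the original proof. We also require $r\ge1$ in the probability $1-e^{-r}$. Proposition 2.2 shows that neither change can be dropped.

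Several ideas come from earlier work. The scheme of a contraction perturbed by a uniform sampling error is due to Balakrishnan, Wainwright and Yu [1]. It is used in [6], as is the logistic form of the posterior. The closest precedent for our first observation is Wu and Zhou [11, Section 2.1], who control the EM map of a one-dimensional Gaussian mixture by a single Wasserstein distance. Our summation by parts is the argument behind Koksma's inequality [5]. The principle that the overlap of the components governs the rate of EM appears, in asymptotic form, in [8, 9]. Finally, a single block is a special case of the Dawid–Skene crowdsourcing model [2], for which Gao and Zhou [3] analyze EM by following the labeling error through the iterations.

## 2. The estimation algorithm

We describe the algorithm of [6] with one outer iteration, the case covered by their theorem.

### 2.1. The estimated blocks

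Put $X_{ij}=N^{-1}\sum_m A^{(m)}_{ij}$. Labels $\hat c$ are obtained by spectral clustering of the majority vote matrix $\hat A_{ij}=\mathbf 1\{X_{ij}\ge1/2\}$. Let $V_k$ and $\hat V_k$ be the true and estimated communities, and let $n_k=|V_k|$. The node error is
$$\gamma=\max_k |V_k\triangle\hat V_k|/n_k,$$
with the estimated communities numbered so as to minimize it.

Fix $k,l$, possibly equal. Let $J$ be the set of unordered pairs of distinct nodes with labels $k$ and $l$ under $c$, and define $\hat J$ in the same way from $\hat c$. The pair error is
$$\eta=\frac{\max\{|J\setminus\hat J|,\ |\hat J\setminus J|\}}{|J|}.$$
Write $\theta=(w,p,q)$ for the values of $W,P,Q$ on $J$.

### 2.2. The EM updates

For a function $u$ of $x\in[0,1]$, let $\hat{\mathbb E}u$ be the average of $u(X_{ij})$ over $\hat J$. Given weights $\tau:[0,1]\to[0,1]$, the M-step returns
$$M(\tau)=\left(\hat{\mathbb E}\tau,\ \ \frac{\hat{\mathbb E}[(1-\tau)x]}{\hat{\mathbb E}[1-\tau]},\ \ \frac{\hat{\mathbb E}[\tau\cdot(1-x)]}{\hat{\mathbb E}\tau}\right).\tag{1}$$
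Given $\theta'=(w',p',q')$, the E-step returns the posterior $\tau_{\theta'}=1/(1+e^{-\ell_{\theta'}})$, where
$$\ell_{\theta'}(x)=\log\frac{w'}{1-w'}+Nx\log\frac{1-q'}{p'}+N(1-x)\log\frac{q'}{1-p'}.\tag{2}$$
The iterates are
$$\tau^0(x)=\mathbf 1\{x\ge1/2\},\qquad\theta^t=M(\tau^t),\qquad\tau^{t+1}=\tau_{\theta^t}.$$

### 2.3. A guarantee of convergence

As in [6], for $x,y\in(0,1/2)$ set
$$h(x)=\frac{\log(2-2x)}{\log(2-2x)-\log(2x)},\qquad \phi(x)=x-h^{-1}\Big(\frac{x+h(x)}2\Big),$$
and $\varphi(x,y)=(x-h(x))^2(y-h(y))^2$. For $\delta\in(0,1/4)$, let $R_\delta=[\delta,1-\delta]\times[\delta,1/2-\delta]^2$.

**Theorem 2.1** (Convergence of the EM algorithm). *There is an absolute constant $C$ with the following property. Let $\theta\in R_\delta$ and $r\ge1$, and suppose that*
$$N\ge\frac C{\delta^2}\max\Big\{\log\frac1{\delta\phi(p)},\ \log\frac1{\delta\phi(q)},\ \frac{\log(1/\delta)}{\varphi(p,q)}\Big\},\tag{3}$$
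$$n_kn_l\ge\frac{Cr^2N}{\delta^3}\max\Big\{\frac1{\delta^2},\ \frac1{\phi^2(p)},\ \frac1{\phi^2(q)}\Big\}.\tag{4}$$
*Then, on an event of probability at least $1-e^{-r}$, every label estimate with*
$$\eta\le\frac\delta C\max\{\delta,\phi(p),\phi(q)\}\tag{5}$$
*yields iterates that satisfy, for all $t\ge0$,*
$$\|\theta^t-\theta\|\le\exp\Big(-t\Big[N\delta\varphi(p,q)-\log\frac N{\delta^4}\Big]\Big)\|\theta^0-\theta\|+\frac\eta\delta+\frac{r\Phi}\delta,\tag{6}$$
*where*
$$\Phi=\min\Big\{\log^2\Big(\frac1\delta-1\Big)\sqrt{\frac N{n_kn_l}},\ \ \frac1\delta(1+\delta)^{-N\varphi(p,q)}+\frac1{\sqrt{\delta n_kn_l}}\Big\}.$$

The proof is in Appendix A. The statement in [6] has $\gamma^2$ in place of $\eta$ and does not restrict $r$. For $r\geq 1$, Theorem 2.1 therefore gives the printed bound, constants included, whenever the inequality $\eta\le\gamma^2$ asserted there holds. The next result is proved in Appendix B and is not used in Appendix A.

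**Proposition 2.2** (Necessity of the corrections). *Let $C>0$ be arbitrary.*

*(a) Theorem 2.1 is false if $\eta$ is replaced by $\gamma^2$, even when only the spectral clustering estimate $\hat c$ is considered.*

*(b) It is false if all $r>0$ are allowed, even when $\hat c=c$.*

**Remark 2.3.** Counting the pairs that contain a mislabeled node gives $\eta\le3\gamma$ whenever $\gamma\le1/2$ and $n_k,n_l\ge6$. So the theorem holds with $3\gamma$ in place of $\eta$, and the consistency of the parameter estimates as $\gamma\to0$ is unaffected.

## 3. Discussion

The argument gives more than Theorem 2.1. Let $g=1-p-q$ be the distance between the means of the two components. We use only
$$N\ge C\delta^{-2}\log(1/\delta),\qquad n_kn_l\ge Cr\delta^{-4},\qquad\eta\le\delta g/C,$$
and we obtain
$$\|\theta^t-\theta\|\le\big(N\delta^{-4}e^{-Ng^2/5}\big)^t\|\theta^0-\theta\|+\frac\eta\delta+\frac3\delta\sqrt{\frac r{n_kn_l}}.$$
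In particular, the blocks need not grow with $N$, and one statistical term replaces both branches of $\Phi$. Nothing is assumed about the entries outside $J$ or about how $\hat c$ depends on the data. Like [6], we do need $N$ large enough to separate the two components.

## Appendix A: Convergence of the EM algorithm

We treat the E-step in Section A.2 and the M-step in Section A.3, and alternate them in Section A.4.

### A.1. Preliminaries

Let $(a,X)$ be a generic pair with the distribution of $(A_{ij},X_{ij})$ on $J$, so that $\tau_\theta(X)=\mathbb E[a\mid X]$. In this appendix $\mathbb E$ averages over $(a,X)$ only, with the data held fixed. Call a nondecreasing function $\tau:[0,1]\to[0,1]$ a *rule*, and define
$$\rho(\tau)=\mathbb E|\tau(X)-a|,\qquad d(\tau)=\mathbb E|\tau(X)-\tau_\theta(X)|.$$
By Jensen's inequality, $d(\tau)\le\rho(\tau)$.

Let $F$ be the distribution function of $X$, let $F_J$ be the empirical distribution function of the independent variables $X_{ij}$ on $J$, and put $\Delta=\sup|F_J-F|$. We quote two inequalities, valid for all $z>0$.

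- Hoeffding [4]: the average of $N$ independent $[0,1]$-valued variables exceeds its mean by $z$ or more with probability at most $e^{-2Nz^2}$. The same holds for the lower tail.
- Dvoretzky–Kiefer–Wolfowitz, with Massart's constant [10]: $\mathbb P\{\Delta>z\}\le2e^{-2|J|z^2}$.

Put $\varepsilon=10^{-3}$, $g=1-p-q\ge2\delta$ and $\kappa=N\delta^{-4}e^{-Ng^2/5}$. In the three lemmas below we assume that $\theta\in R_\delta$ and
$$N^{-1/2}\le\varepsilon\delta,\qquad\kappa\le\varepsilon\delta^2,\qquad\Delta\le\varepsilon\delta^2,\qquad\eta\le\varepsilon\delta g.\tag{7}$$
The iterates will stay in the set $U$ of those $\theta'$ for which
$$|w'-w|\le\delta/100,\qquad|p'-p|,\,|q'-q|\le g/100,\qquad p'\ge0.9p,\quad q'\ge0.9q.$$

### A.2. The E-step

**Lemma A.1** (Good parameters give a good rule). *If $\theta'\in U$, then $\tau'=\tau_{\theta'}$ is a rule, and*
$$\rho(\tau')\le\kappa,\qquad d(\tau')\le\tfrac12\delta\kappa\,\|\theta'-\theta\|.$$

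*Proof.* Since $1-p'-q'\ge0.98g>0$, the slope of (2) is positive, so $\tau'$ is a rule.

Let $\mathbb E'$ denote expectation when $(a,X)$ is generated from $\theta'$. In that model $\tau'(X)$ is the best predictor of $a$ in mean square. Comparing it with thresholding at the midpoint of $p'$ and $1-q'$, and using Hoeffding's inequality, we get
$$\mathbb E'(\tau'(X)-a)^2\le e^{-0.48Ng^2}.$$
To return to the true model, let $\Lambda$ be the likelihood ratio of $(a,X)$ for $\theta$ against $\theta'$. Then
$$\mathbb E'\Lambda^2=\frac{(1-w)^2}{1-w'}\Big(1+\frac{(p-p')^2}{p'(1-p')}\Big)^N+\frac{w^2}{w'}\Big(1+\frac{(q-q')^2}{q'(1-q')}\Big)^N.$$
On $U$ we have $|p-p'|\le\min\{p',g/100\}$, and hence $(p-p')^2(p'+g)\le p'g^2/99$. Since $p'+g\ge0.45$ and $1-p'\ge0.49$, it follows that $(p-p')^2\le p'(1-p')g^2/20$. The same holds for $q$, so $\mathbb E'\Lambda^2\le2e^{Ng^2/20}$. By Cauchy–Schwarz,
$$\rho(\tau')=\mathbb E'\big[\Lambda\,|\tau'(X)-a|\big]\le2e^{-Ng^2/5}\le\kappa.$$

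Next apply the elementary inequality $|y-z|\le\frac12(y+z)|\log(y/z)|$ to $y=\tau'(1-\tau_\theta)$ and $z=\tau_\theta(1-\tau')$. Here
$$y-z=\tau'-\tau_\theta,\qquad\log(y/z)=\ell_{\theta'}-\ell_\theta,\qquad y+z=\mathbb E\big[|\tau'(X)-a|\,\big|\,X\big].$$
Therefore
$$d(\tau')\le\tfrac12\,\rho(\tau')\,\sup|\ell_{\theta'}-\ell_\theta|.$$
On $U$, the six numerators and denominators in (2) are at least $\delta/2$, so $\sup|\ell_{\theta'}-\ell_\theta|\le8N\|\theta'-\theta\|/\delta$. Thus $d(\tau')\le8\delta^3\kappa\|\theta'-\theta\|$, and $8\delta^2\le1/2$. ∎

### A.3. The M-step

**Lemma A.2** (A good rule gives good parameters). *If $\tau$ is a rule with $\rho(\tau)\le\varepsilon\delta^2$, then $\theta'=M(\tau)$ is well defined, lies in $U$, and satisfies*
$$\|\theta'-\theta\|\le\frac2\delta\big(d(\tau)+\eta+2\Delta\big).$$

*Proof.* Write $\operatorname{osc}(u)=\sup u-\inf u$, and let $V(u)$ be the total variation of $u$ on $[0,1]$. The uniform distributions on $J$ and $\hat J$ are at total variation distance $1-|J\cap\hat J|/\max\{|J|,|\hat J|\}\le\eta$. Summation by parts gives $|\int u\,d(F_J-F)|\le\Delta V(u)$. Hence
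$$|\hat{\mathbb E}u-\mathbb Eu(X)|\le\eta\operatorname{osc}(u)+\Delta V(u).$$
If $u=\tau f$ with $|f|\le1$, replacing $\tau$ by $\tau_\theta$ in the expectation costs at most $d(\tau)$. So
$$\big|\hat{\mathbb E}u-\mathbb E[af(X)]\big|\le e(u):=\eta\operatorname{osc}(u)+\Delta V(u)+d(\tau).\tag{8}$$
The same holds with $1-\tau$ and $1-a$ in place of $\tau$ and $a$.

Apply (8) to
$$u_1=\tau,\qquad u_2=(1-\tau)(x-p'),\qquad u_3=\tau\cdot(1-x-q').$$
By (1), their averages over $\hat J$ are $w'$, $0$ and $0$. We obtain
$$|w'-w|\le e(u_1),\qquad(1-w)|p'-p|\le e(u_2),\qquad w|q'-q|\le e(u_3).\tag{9}$$
Each $u_i$ has oscillation at most $1$ and, because $\tau$ is monotone, variation at most $2$. Thus $e(u_i)\le\eta+2\Delta+d(\tau)\le\delta g/100$. The first inequality in (9) shows that $0<w'<1$, so $p'$ and $q'$ are defined. Together the three give the stated bound and all conditions of $U$ except the last two.

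For these, suppose that $p'<p$ and take $u=(1-\tau)(\min\{x,p\}-p')$. Then $\hat{\mathbb E}u\le\hat{\mathbb E}u_2=0$, $\operatorname{osc}(u)\le p$ and $V(u)\le2$. Since $\mathbb E[\,|X-p|\mid a=0]\le N^{-1/2}$, (8) gives
$$(1-w)(p-p'-N^{-1/2})\le p\eta+2\Delta+d(\tau).$$
By (7) and $\delta\le p$, we get $p-p'\le5\varepsilon p$. The argument for $q'$ is symmetric. ∎

These two lemmas already give the theorem up to absolute factors in the last two terms of (6). The next one serves only to remove those factors.

**Lemma A.3** (Leading constants). *In the setting of Lemma A.2,*
$$\|\theta'-\theta\|\le\frac2\delta\,d(\tau)+\frac{1-\kappa}\delta\big(\eta+2(1-\delta)\Delta\big).$$

*Proof.* Let $s=1-0.9\delta$. Chebyshev's inequality gives $\mathbb P\{X\le s\mid a=1\}\ge1/2$. By monotonicity, $1-\tau\le2\rho(\tau)/w\le2\varepsilon\delta$ on $[s,1]$. Since $0.9\delta\le p'\le0.51$, the function $u_2$ takes values in $[-p',s-p']$, and $|x-p'|\le1-1.8\delta$ on $[0,s]$. Splitting $[0,1]$ at $s$, we find
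$$\operatorname{osc}(u_2)\le s,\qquad V(u_2)\le(1-1.8\delta)+s+4\varepsilon\delta\le v:=2-\tfrac83\delta.$$
By symmetry the same bounds hold for $u_3$.

Put $\lambda(b)=\delta\,\|(1,\,b/(1-w),\,b/w)\|$. By (9) and the triangle inequality,
$$\delta\|\theta'-\theta\|\le\lambda(1)d(\tau)+\lambda(s)\eta+\lambda(v)\Delta.$$
Since $\delta<1/4$, we have $\lambda(b)^2\le b^2+\delta^2(1+\frac{16}9b^2)$. This gives $\lambda(s)^2\le1-0.9\delta\le(1-\kappa)^2$. It also gives $\lambda(b)\le b(1+\delta/3)$ for $b\ge1$, so $\lambda(1)\le2$ and $\lambda(v)\le2-2\delta-\frac89\delta^2\le2(1-\delta)(1-\kappa)$. ∎

### A.4. Proof of Theorem 2.1

*The assumptions.* Direct integration shows that $h(x)$ is the mean of the density on $[x,1/2]$ proportional to $1/(y(1-y))$. This density is decreasing, so $x\le h(x)\le x/2+1/4$. Consequently
$$\phi(x)\le x-h^{-1}(x)\le1/2-x,\qquad\varphi(p,q)\le g^2/4.$$
Thus (5) implies $\eta\le\delta g/C$, and (3) implies $N\ge C\delta^{-2}\log(1/\delta)$. For large $C$, the latter gives the first two conditions in (7), as well as $e^{-2N\delta^2}\le\varepsilon\delta^2$.

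By (4), $2|J|\ge0.96\,n_kn_l$, also when $k=l$. The Dvoretzky–Kiefer–Wolfowitz inequality shows that, with probability at least $1-e^{-r}$,
$$\Delta\le\sqrt{\frac{r+\log2}{2|J|}}\le\frac43\sqrt{\frac r{n_kn_l}}.\tag{10}$$
This event does not involve $\hat c$. On it $\Delta\le\varepsilon\delta^2$ by (4), so all of (7) holds.

*The induction.* The majority vote $\tau^0$ is a rule, and $\rho(\tau^0)\le e^{-2N\delta^2}\le\varepsilon\delta^2$ by Hoeffding's inequality. Alternating Lemmas A.2 and A.1 shows that every $\theta^t$ lies in $U$ and every $\tau^t$ is a rule with $\rho(\tau^t)\le\varepsilon\delta^2$. Lemmas A.1 and A.3 then give
$$\|\theta^{t+1}-\theta\|\le\kappa\|\theta^t-\theta\|+(1-\kappa)\,\frac{\eta+2(1-\delta)\Delta}\delta,$$
and therefore
$$\|\theta^t-\theta\|\le\kappa^t\|\theta^0-\theta\|+\frac\eta\delta+\frac{2(1-\delta)\Delta}\delta.$$

*Comparison with (6).* Since $\delta\varphi(p,q)\le g^2/5$, the first term is at most the first term of (6). Since $N\ge1/\delta$ and $\log(1/\delta-1)>1$, both branches of $\Phi$ are at least $(\delta n_kn_l)^{-1/2}$. Finally, $2(1-\delta)\sqrt\delta\le3/4$ for $\delta\le1/4$, so (10) gives $2(1-\delta)\Delta\le r\Phi$. ∎

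## Appendix B: Necessity of the corrections

Here spectral clustering means $K$-means, solved exactly or within a fixed factor, on the leading eigenvectors of either $\hat A$ or the regularized Laplacian of [6]. We use two facts from Lei and Rinaldo [7, Theorem 5.2 and Lemmas 5.1, 5.3].

1. An adjacency matrix with independent edges is within $O(\sqrt n)$ of its expectation in operator norm, with probability at least $1-1/n$.
2. Let $\bar P$ be a rank-two block matrix with two equal communities and smallest nonzero singular value $\sigma$. If $Z$ is symmetric and $\|Z-\bar P\|/\sigma$ is small enough, then $K$-means on the two leading eigenvectors of $Z$ has $\gamma=O(\|Z-\bar P\|^2/\sigma^2)$.

*Proof of Proposition 2.2(a).* Take $\delta=1/5$, two communities of size $n/2$, and $\theta=(1/2,1/4,1/4)$ on the block $(1,2)$. Fix an odd $N$ so large that (3) holds, $N\delta^{-4}e^{-N\delta\varphi(p,q)}<1$, and
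$$\alpha:=\mathbb P\{\operatorname{Binomial}(N,3/4)>N/2\}\ge0.99.$$
Within communities take $P=0$, $Q=1/4$ and $W=(1/2+b/\sqrt n)/\alpha$, where $b$ is a constant chosen below and $n\to\infty$.

The edge probabilities of $\hat A$ are then $1/2+b/\sqrt n$ within communities and $1/2$ between them. Their block matrix $\bar P$ has nonzero eigenvalues $\bar d=(n+b\sqrt n)/2$ and $b\sqrt n/2$. In contrast, $\mathbb EX_{ij}$ equals $1/2$ between communities and is at most $0.4$ within them. Put $\gamma_0=\min\{1/300,\delta/\sqrt C\}$.

*The node error is small.* For $Z=\hat A$, facts 1 and 2 give $\gamma=O(b^{-2})$ with probability tending to one.

For the Laplacian, let $\tilde A=\hat A+\mathbf 1\mathbf 1^{\mathsf T}/(2n)$ have row sums $d_i$, and let $R=\operatorname{diag}(\sqrt{\bar d/d_i})$. The Laplacian is a multiple of $Z=R\tilde AR$. With probability tending to one, all $d_i\ge n/4$ and
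$$\|R-I\|_F=O\big(\|(\tilde A-\bar P)\mathbf 1\|/n\big)=O(1).$$
The rows of $\tilde A$ have norm $O(\sqrt n)$, so $\|Z-\tilde A\|=O(\sqrt n)$. The constants do not depend on $b$, and again $\gamma=O(b^{-2})$. In either case, fix $b$ so that $\mathbb P\{\gamma\le\gamma_0/2\}\to1$, uniformly over balanced $c$.

*The node error does not vanish.* We use a two-point argument of the kind standard in minimax bounds for community detection [12]. Choose uniformly a balanced $c$, a node $i$, and a node $j$ in the other community. Let $c'$ exchange the labels of $i$ and $j$. Let $G$ be the event that $\hat c$ has node error at most $\gamma_0/2$ relative to $c'$ and, with labels matched, agrees with $c'$ at $i$.

If $\hat A$ is drawn from $c'$, then $G$ has probability at least $1/2$ for large $n$, since $i$ is uniform given $c'$. The laws of $\hat A$ under $c'$ and $c$ differ in fewer than $2n$ independent entries, each with $\chi^2$-divergence at most $5b^2/n$. By Cauchy–Schwarz, $G$ has probability at least $\beta=e^{-10b^2}/4$ when $\hat A$ is drawn from $c$.

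On $G$, the error relative to $c$ is at most $\gamma_0$ and node $i$ is mislabeled. A uniform node is mislabeled with conditional probability $\gamma/2$, so $\mathbb E[\gamma\mathbf 1\{\gamma\le\gamma_0\}]\ge2\beta$. Hence, for some fixed balanced $c$,
$$\mathbb P\{\beta\le\gamma\le\gamma_0\}\ge\beta.\tag{11}$$
On this event, (5) holds with $\gamma^2$ in place of $\eta$.

*The bias is linear in the node error.* On the event in (11), at least $\gamma(1-\gamma)n^2/4$ pairs of $\hat J$ lie within a true community. They form a fraction at least $\gamma/2$ of $\hat J$. By Hoeffding's inequality and a union bound over the $2^n$ bipartitions, $|\sum_{\hat J}(X_{ij}-\mathbb EX_{ij})|\le n^{3/2}$ with probability tending to one. When both events occur,
$$\hat{\mathbb E}x\le1/2-\gamma/20+O(n^{-1/2}).$$
Let $\mu(w,p,q)=w(1-q)+(1-w)p$. By (1), $\mu(\theta^t)=\hat{\mathbb E}x$ for every $t$, while $\mu(\theta)=1/2$. Since $\mu$ is $\sqrt2$-Lipschitz on the unit cube,
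$$\|\theta^t-\theta\|\ge\gamma/30-O(n^{-1/2}).$$

Fix $r\ge1$ with $e^{-r}<\beta/2$, and fix $t$ so that the first term of (6) is below $\beta/100$. For large $n$, (4) holds. The right side of (6), with $\gamma^2$ in place of $\eta$, is at most $\beta/100+\gamma/60+O(1/n)$ on the event in (11). That bound therefore fails with probability at least $\beta-o(1)>e^{-r}$. ∎

*Proof of Proposition 2.2(b).* Take $K=1$ and $\delta=1/5$. Fix $N$ and $n$ so large that, for all $\theta\in R_\delta$ and $r\le1$, conditions (3) and (4) hold and the exponential factor in (6) is at most $2^{-t}$.

There are finitely many possible data sets. For each $t$, the possible values of $\theta^t$ thus form a finite set that does not depend on $\theta$, and its size is bounded uniformly in $t$. As $t\to\infty$ and $r\to0$, the right side of (6) tends to zero uniformly. Balls of this radius around the possible values eventually have too little volume to cover $R_\delta$. For an uncovered $\theta$, (6) holds with probability $0<1-e^{-r}$. ∎
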